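\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\re}{\mathrm{re}}
\newcommand{\sm}{\mathrm{sim}}

\begin{document}

\begin{center}
{\bf\Large Adapting to every context distribution: the price of\\[2pt] data-adaptive model selection in linear contextual bandits}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Which model selection guarantees are possible in a linear contextual bandit depends on the distribution of the contexts. Existing data-adaptive algorithms test for one favorable property of this distribution, such as feature diversity. We show that, under Gaussian reward noise, a single algorithm can adapt to all such properties at once. Fix any regret target, given as a function of the unknown reward parameter, and consider context distributions with arm-averaged diversity $\gamma$. Whenever \emph{some} algorithm designed for the true distribution meets the target, ours meets it up to a factor $\Oh(\log T)$ and an additive term $\Ot(d/\gamma)$, where $d$ is the dimension and $T$ the horizon. Given $T$ unlabeled contexts in advance, the factor drops to $1+\epsilon$. The additive term is optimal up to logarithms when $d/\gamma\le\sqrt T$. No diversity is needed if the contexts are Gaussian, or if the benchmark algorithm tolerates $\Ot(d)$ missing rewards. The proof runs the benchmark in a simulated world whose rewards are synthesized from real ones. For general function classes, knowing the distribution can make the difference between optimal model selection and none at all.
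\end{abstract}

\section{Introduction}

A contextual bandit algorithm needs a model of how rewards depend on contexts. Model selection asks it to perform as if it had been told the smallest correct model. In the basic case, the candidates are a $K$-armed bandit (MAB), which ignores the contexts, and a $d$-dimensional linear contextual bandit (CB). Muthukumar and Krishnamurthy~\cite{MK} study two goals for constant $K$. \emph{Objective 1} is regret of order $\sqrt T$ under MAB structure together with $\sqrt{dT}$ in general. \emph{Objective 2}, from~\cite{FKL20}, relaxes these rates to $T^{1-\alpha}$ and $d^\alpha T^{1-\alpha}$.

The best possible guarantee depends on the context distribution. If the contexts of every arm are diverse, the rewards of the best arm already reveal whether contexts matter, and logarithmic MAB regret is possible~\cite{OSOM}. If they are diverse only on average over the arms, this evidence may have to be bought by exploration~\cite{FKL19}. The algorithm \textsc{ModCB.A} of~\cite{MK} uses the observed contexts to decide between these two cases. Its authors propose to go on by finding further favorable conditions, and a test for each.

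There are many such conditions. An algorithm that knew the distribution could exploit partial overlap between the arms, concentrate on clusters of contexts, or wait for contexts on which exploration is unusually informative. We therefore ask for adaptivity in its strongest form.
\begin{center}
\textit{\textbf{Objective 3.} Is there one algorithm that, on \textbf{every} context distribution, matches the guarantee of the best algorithm designed for that distribution?}
\end{center}
There are three obstacles. A general distribution in $d$ dimensions cannot be learned in total variation. The best algorithm for a given distribution is not known, so it has to be treated as a black box. Finally, generic methods for combining or transferring bandit algorithms lose at least order $\sqrt T$, which is as large as the guarantees at stake.

\subsection{Our contributions}

We meet Objective 3 for linear models with Gaussian noise, and determine its price.
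\begin{itemize}
\item We give a black-box simulation that transfers an algorithm from one context distribution to another. It only requires the two distributions to agree on a class of statistics of VC dimension $\Ot(d)$. This yields a single algorithm, \textsc{SimCB}, that matches every distribution-specific algorithm tolerating $\Ot(d)$ missing rewards. The additive cost is $\Ot(d)$, and no diversity is assumed (Theorem~\ref{thm:universal}).
\item Under arm-averaged diversity, the weaker of the two assumptions behind \textsc{ModCB.A}, the benchmark is unrestricted and the additive cost is $\Ot(d/\gamma)$. For Gaussian contexts it is $\Ot(d)$, however ill-conditioned they are (Theorem~\ref{thm:adaptive}). Up to this cost, the model selection frontier of each individual distribution is attainable without knowing the distribution.
\item An additive cost $\widetilde\Omega(\min\{d/\gamma,\sqrt T\})$ is unavoidable (Theorem~\ref{thm:lower}).
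\item For general function classes, Objective 1 can be attainable on each distribution in a family while no single algorithm meets Objective 2, even with nearly $T^2$ unlabeled contexts (Theorem~\ref{thm:general}).
\end{itemize}
The upper bounds hold for arbitrary parameter sets and regret targets, so they also apply outside model selection. They are statistical results, and \textsc{SimCB} is not computationally efficient.

\subsection{Related work}

\paragraph{Model selection.}
Test-based methods~\cite{OSOM,FKL19,MK} and corralling~\cite{corral} give guarantees that are uniform over a family of context distributions. Worst-case limits are known for general policy classes~\cite{MZ} and large action sets~\cite{ZN}. These results do not compare a learner with the best algorithm for the distribution at hand.

\paragraph{Adapting to the contexts.}
Greedy-First~\cite{BBK} and the methods in~\cite{papini} benefit from particular diversity conditions. The algorithms of~\cite{HLS,SOLID} are asymptotically instance-optimal for a fixed finite set of contexts. Exploration designs are learned from unlabeled contexts in~\cite{RYZ}, for the purpose of minimax regret. The closest general reduction is that of Hanna, Yang and Fragouli~\cite{HYF}, which handles an unknown distribution through misspecified linear bandits. Its estimation error is of order $\sqrt{d/t}$ in round $t$, and it gives regret $\Ot(d\sqrt T)$. Our additive cost grows only logarithmically with $T$.

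\paragraph{Unlabeled data.}
In classification, knowing the marginal can reduce the number of labels needed~\cite{GPS}. Dughmi and Pour~\cite{DP} trace the failure of marginal-by-marginal optimality to indistinguishable marginals, and compete with certifiable guarantees instead. Our lower bounds also rest on indistinguishable marginals.

\paragraph{Techniques.}
Linear Gaussian experiments are ordered by their design matrices~\cite{HT}. We use a sequential form of this fact, based on Gaussian data splitting (see, e.g.,~\cite{fission}). Our potential function combines exponential weights for online allocation~\cite{DJSW} with a matrix barrier in the spirit of~\cite{BSS} and the log-determinant bound of~\cite{APS}.

\section{Setup}

\paragraph{Notation.}
The letters $c,C$ denote positive absolute constants that may change between lines. The symbols $\Ot$ and $\widetilde\Omega$ hide powers of $\log T$. We write $D=d+K$ and assume $K\ge2$ and $3\le D\le T$.

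\subsection{The bandit-vs-contextual bandit problem}

In each round the learner observes contexts $X=(x_1,\dots,x_K)\in(\R^d)^K$, drawn iid from an unknown distribution $P$. Arm $i$ gives reward $\mu_i+\ip{\theta}{x_i}$ plus independent $N(0,1)$ noise. We call $P$ \emph{admissible} if
\[
\Pr[|\ip{u}{x_i}|>s]\le 2e^{-s^2/2}\quad\text{for all arms $i$, unit vectors $u$ and $s>0$.}
\]
The contexts of different arms may be dependent. This is the model of~\cite{MK}, with Gaussian noise and without the requirement that contexts be centered.

Set $w=(\mu,\theta)$ and $\phi_i=(e_i,x_i)\in\R^D$, so that the mean reward is $\ip{w}{\phi_i}$. The parameter lies in a known set $\W\subseteq\W_0:=[-1,1]^K\times\{\|\theta\|_2\le1\}$, which may encode any structure. The regret of an algorithm $A$ that plays arms $I_1,\dots,I_T$ is
\[
R_T(A;P,w)=\E\sum_{t=1}^T\gap_w(X_t,I_t),\qquad \gap_w(X,i)=\max_j\ip{w}{\phi_j-\phi_i}.
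\]
We write $R_T^S(A;P)$ for its supremum over the $w\in\W$ with $\theta=0$, and $R_T^C(A;P)$ for its supremum over $\W$.

\subsection{Targets and benchmarks}

A \emph{target} is a function $r:\W\to[0,\infty)$. Objectives 1 and 2 are targets, as are gap-dependent MAB rates and oracle rates for nested or sparse models. A \emph{ladder} is a pointwise increasing sequence of targets $r_1\le r_2\le\cdots$, listing guarantees in order of preference.

\begin{definition}
A target $r$ is \emph{attainable on $P$} if some algorithm $A$, which may depend arbitrarily on $P$, satisfies $R_T(A;P,w)\le r(w)$ for all $w\in\W$.

A \emph{$k$-eraser} is a randomized rule that withholds the reward in at most $k$ rounds. It sees the contexts and arms up to and including the current round, but no rewards. The target is \emph{$k$-attainable on $P$} if some algorithm meets it against every $k$-eraser.
\end{definition}

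For instance, \textsc{LinUCB}~\cite{APS} can skip erased rounds at an extra cost of $\Ot(k)$. The following condition will make \emph{every} algorithm tolerant at small cost.

\begin{definition}
Let $\overline\Sigma=\frac1K\sum_i\E[\phi_i\phi_i^\top]$ and $\kappa\ge1$. An admissible distribution is \emph{$\kappa$-regular} if
\[
\Pr\big[|\ip{v}{\phi_i}|>s(\kappa\, v^\top\overline\Sigma v)^{1/2}\big]\le2e^{-s^2/2}\quad\text{for all $v\in\R^D$, all arms $i$ and all $s>0$.}
\]
\end{definition}

Only $s\ge1$ needs checking, and there are two main examples.
\begin{itemize}
\item \emph{Arm-averaged diversity.} Suppose the contexts are centered and $\Sigma:=\frac1K\sum_i\E[x_ix_i^\top]\succeq\gamma I$. For $v=(a,u)$ we have $v^\top\overline\Sigma v\ge\|a\|^2/K+\gamma\|u\|^2$, so we may take $\kappa=2K+2/\gamma$.
\item \emph{Gaussian contexts.} If each $x_i$ is Gaussian, then $\ip{v}{\phi_i}$ is Gaussian with second moment at most $Kv^\top\overline\Sigma v$. We may take $\kappa=2K$, even for singular covariances.
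\end{itemize}

\section{Main results}

Fix $\epsilon\in(0,1]$, and set $\eta=\epsilon/20$ and
\[
k=\lceil C_0D\epsilon^{-4}\log^4T\rceil ,
\]
where $C_0$ is a large absolute constant.

\subsection{Universal adaptivity by simulation}

Our algorithm looks for the most favorable distribution $Q$ that resembles the observed contexts, and takes an algorithm $A$ designed for $Q$. It cannot simply run $A$, since $P$ and $Q$ may have disjoint supports. Instead it feeds $A$ artificial contexts drawn from $Q$. The real rounds must then collect enough information to answer $A$'s queries, while incurring about the same regret as $A$ under \emph{every} parameter.

\paragraph{Synthesizing rewards.}
Real observations are stored in a \emph{bank}. This is a pair $(B,S)$ that is kept so that $S\sim N(Bw,B)$. It supports two operations:
\begin{align*}
\textsc{Deposit}(\phi,y):&\quad (B,S)\gets(B+\phi\phi^\top,\ S+y\phi),\\
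\textsc{Withdraw}(\phi):&\quad y\gets\phi^\top B^{-1}S+(1-\phi^\top B^{-1}\phi)^{1/2}\xi,\qquad (B,S)\gets(B-\phi\phi^\top,\ S-y\phi).
\end{align*}
Here $\xi$ is a fresh standard Gaussian, and a withdrawal requires $\phi^\top B^{-1}\phi<1$. The withdrawn value $y$ has exactly the law of a fresh reward at $\phi$, although $\phi$ was never played.

\paragraph{Comparing distributions.}
Let $\Gamma=2+4\sqrt{\log T}$ and $g_w=\min\{1,\gap_w/\Gamma\}$. Choose $L=\lceil C\eta^{-2}\log T\rceil$ so that $\chi^2_L/L\in[e^{-\eta},e^\eta]$ with probability at least $1-T^{-2}$. For $v\in\R^D$ and $U\in\R^{L\times D}$, define a bonus and a policy by
\[
b_U(\phi)=\min\{1,\|U\phi\|^2\},\qquad \pi_{v,U}(X)=\arg\max_i\ \{\ip{v}{\phi_i}+b_U(\phi_i)\},
\]
with ties going to the smallest index. Let $\mathcal H$ consist of all functions $X\mapsto g_w(X,\pi_{v,U}(X))$ and $X\mapsto b_U(\phi_{\pi_{v,U}(X)})$.

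\begin{definition}
Distributions $P$ and $Q$ are \emph{$(a,\sigma)$-close} if $\E_Ph\le e^a\E_Qh+\sigma$ and $\E_Qh\le e^a\E_Ph+\sigma$ for all $h\in\mathcal H$.
\end{definition}

Lemma~\ref{lem:close} shows that $m$ samples give an empirical distribution that is $(\eta,\sigma_m)$-close to $P$, where
\[
\sigma_m=C_1D\eta^{-3}\log^3T/m.
\]
The multiplicative slack gives the rate $1/m$ in place of $1/\sqrt m$. The low rank of $U$ gives the factor $D$ in place of $D^2$.

\paragraph{The algorithm.}
Let $\Net\subset\W_0$ be a Euclidean $T^{-2}$-net that contains $0$ and has $\log|\Net|=\Oh(D\log T)$. Algorithm~\ref{alg:sim} interleaves real and simulated rounds. Its weights favor the parameters under which real regret is running ahead of simulated regret. Its bonus favors the directions in which the bank is low.

\begin{algorithm}[t]
\caption{\textsc{Simulate}$(Q,A,n)$: play $n$ real rounds using an algorithm $A$ designed for $Q$}\label{alg:sim}
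\begin{algorithmic}
\STATE Set $B=T^{-5}I$, draw $S\sim N(0,B)$, and set $Y(w)=0$ for all $w\in\Net$.
\WHILE{there have been fewer than $n$ real rounds, fewer than $n$ simulated rounds and fewer than $k$ erasures}
\STATE Let $\ell(\phi)=\min\{1,\phi^\top B^{-1}\phi/\eta\}$, \ $\nu(w)\propto e^{\eta Y(w)/4}$, \ and $v=e^{7\eta}\Gamma^{-1}\sum_{w\in\Net}\nu(w)w$.
\STATE Let $U=(L\eta)^{-1/2}\,\Xi B^{-1/2}$, where $\Xi\in\R^{L\times D}$ has fresh $N(0,1)$ entries.
\IF{a fresh coin with bias $p=1/(1+e^{-9\eta})$ lands heads}
\STATE \emph{Real round:} observe $X$, play $i=\pi_{v,U}(X)$, and receive $y$.
\STATE Add $g_w(X,i)-\ell(\phi_i)$ to each $Y(w)$. Call $\textsc{Deposit}(\phi_i,y)$.
\ELSE
\STATE \emph{Simulated round:} draw $X\sim Q$, pass it to $A$, and let $i$ be the arm that $A$ chooses.
\STATE Add $e^{3\eta}\ell(\phi_i)-e^{13\eta}g_w(X,i)$ to each $Y(w)$.
\STATE If $\ell(\phi_i)<1$, give $A$ the reward $\textsc{Withdraw}(\phi_i)$. Otherwise erase the reward.
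\ENDIF
\ENDWHILE
\STATE Play arm $1$ in any remaining real rounds.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:sim}
Let $n\le T$, and let $P$ and $Q$ be admissible and $(2\eta,3\sigma_n)$-close. Suppose that $A$ meets the target $r$ on $Q$ against every $k$-eraser. Then, for every $w\in\W$, the regret of \textsc{Simulate}$(Q,A,n)$ on $P$ is at most $(1+\epsilon)r(w)+k$.
\end{proposition}

\textsc{SimCB} takes a ladder as input and works in epochs. An epoch starts from the empirical distribution $\widehat P$ of $m$ contexts. It finds the smallest $j$ such that $r_j$ is $k$-attainable on some admissible $Q$ that is $(\eta,\sigma_m)$-close to $\widehat P$. It takes such a $Q$ and a corresponding algorithm $A$, and runs \textsc{Simulate} for $n\le m$ rounds.\footnote{We take this choice to be a measurable function of the sample. That is automatic if contexts have finite precision, or if the search is restricted to a countable family containing $P$.} If there is no such $j$, it plays arm $1$.

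Given $T$ unlabeled contexts in advance, there is one epoch, with $m=n=T$. Otherwise round $1$ is arbitrary, and epoch $i\ge0$ uses the first $2^i$ contexts to play rounds $2^i+1,\dots,\min\{2^{i+1},T\}$.

\begin{theorem}\label{thm:universal}
Fix any parameter set $\W$ and any ladder. Let $P$ be any admissible distribution, and let $r_j$ be $k$-attainable on $P$. Then, for all $w\in\W$,
\[
R_T(\textsc{SimCB};P,w)\le
\begin{cases}
(1+\epsilon)\,r_j(w)+2k&\text{with $T$ unlabeled contexts,}\\
\lceil\log_2(2T)\rceil\big((1+\epsilon)\,r_j(w)+2k\big)&\text{with none.}
\end{cases}
\]
\end{theorem}

Proposition~\ref{prop:sim} and Theorem~\ref{thm:universal} are proved in Appendix~\ref{app:universal}.

\subsection{Competing with every distribution-specific algorithm}

On a regular distribution, a short phase of uniform exploration fills a second bank, from which any $k$ missing rewards can be replaced. This removes the restriction on the benchmark.

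\begin{theorem}\label{thm:adaptive}
Fix any parameter set $\W$, any ladder and any $\kappa\ge1$. There is a single algorithm with the following property. If $P$ is $\kappa$-regular and $r_j$ is attainable on $P$, then for all $w\in\W$ its regret is at most
\[
(1+\epsilon)\,r_j(w)+\Ot(\kappa D/\epsilon^4)
\]
when it is given $T$ unlabeled contexts. When it is given none, its regret is at most $\Oh(\log T)\,r_j(w)+\Ot(\kappa D)$.
\end{theorem}

The proof is in Appendix~\ref{app:adaptive}. The problem addressed by \textsc{ModCB.A} corresponds to a ladder with two rungs, the rates of~\cite{OSOM} and of~\cite{FKL19}. Theorem~\ref{thm:adaptive} reaches the better rung, up to the stated loss, whenever this is possible for any reason. Table~\ref{tab} gives a comparison.

More generally, define the model selection frontier of $P$ by
\[
\mathsf F_P(b)=\inf\{R_T^C(A;P):\ R_T^S(A;P)\le b\}.
\]

\begin{corollary}
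For every budget $b$ there is a single algorithm, using no extra data, such that
\[
R_T^S=\Ot(b+\kappa D)\quad\text{and}\quad R_T^C=\Ot(\mathsf F_P(b)+\kappa D)
\]
on every $\kappa$-regular $P$ with $\mathsf F_P(b)<\infty$. Given $T$ unlabeled contexts, a single algorithm attains the minimax regret $\inf_AR_T^C(A;P)$ of every $\kappa$-regular $P$, up to a factor $1+\epsilon$ and an additive term $\Ot(\kappa D/\epsilon^4)$.
\end{corollary}
\begin{proof}
For the first claim, let $r_j(w)=\min\{b,j\}$ if $\theta=0$, and $r_j(w)=j$ otherwise. For the second, let $r_j\equiv j$.
\end{proof}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Algorithm & Context assumption & Competes with & Additive cost\\
\hline\hline
\textsc{ModCB.A}~\cite{MK} & $\Sigma\succeq\gamma I$ & two specific algorithms & none stated\\
\hline
Theorem~\ref{thm:adaptive} & $\Sigma\succeq\gamma I$ & every algorithm that knows $P$ & $\Ot(d/\gamma)$\\
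\hline
Theorem~\ref{thm:adaptive} & Gaussian & every algorithm that knows $P$ & $\Ot(d)$\\
\hline
Theorem~\ref{thm:universal} & admissible only & those that tolerate $\Ot(d)$ erasures & $\Ot(d)$\\
\hline
\end{tabular}
\caption{Data-adaptive guarantees for constant $K$. Our results assume Gaussian noise.}\label{tab}
\end{table}

\subsection{The additive cost is necessary}

\begin{theorem}\label{thm:lower}
Let $\rho\ge1$, $\gamma\in(0,1]$ and $C\rho\log^2T\le d\le T^{2/3}/\rho$. There is a three-armed problem, in which $\mu$ is known and $\theta$ ranges over a ball, together with centered admissible distributions $P_0$ and $\{P_v\}$ satisfying $\Sigma\succeq(\gamma/3)I$, such that:
\begin{enumerate}
\item On $P_0$, some algorithm has $R_T^S\le1$ and $R_T^C=\Ot(\sqrt{dT})$.
\item If an algorithm, even with $T$ unlabeled contexts, has $R_T^C\le c\rho\sqrt{dT}$ on every $P_v$, then on $P_0$ it has
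\[
R_T^S\ge\frac{c}{\rho^{3/2}\log T}\min\Big\{\frac d\gamma,\sqrt T\Big\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. To compare with Theorem~\ref{thm:adaptive}, take the guarantee in part 1 as the first rung. Take the minimax rate $\Ot(\sqrt{dT})$, which is attainable on every distribution, as the second. With $\rho$ a large power of $\log T$, any algorithm with a polylogarithmic competitive factor must pay an additive $\widetilde\Omega(\min\{d/\gamma,\sqrt T\})$. Hence Theorem~\ref{thm:adaptive} is tight up to logarithms for constant $K$ and $d/\gamma\le\sqrt T$. Taking $\gamma$ small shows that the tolerance requirement in Theorem~\ref{thm:universal} cannot be dropped.

\subsection{General function classes}

The roadmap in~\cite{MK} considers mean rewards $\mu_i+f^*(x_i)$ with $f^*$ in a general class $\mathcal F\ni0$, and suggests detecting favorable conditions from unlabeled contexts. The next result shows that some conditions that make Objective 1 possible cannot be exploited in this way. Here rewards take values in $\{-1,1\}$, $R_T^S$ refers to $f^*=0$, and $R_T^C$ to the worst $f^*\in\mathcal F$.

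\begin{theorem}\label{thm:general}
Let $T$ be large and $100T^{1/3}\le d\le T$. There are a two-armed problem with $|\mathcal F|=2^d+1$ and a family of context distributions such that:
\begin{enumerate}
\item On each distribution, some algorithm has $R_T^S=\Oh(\log T)$ and $R_T^C=\Oh(\sqrt{dT}\log T)$.
\item Every algorithm given at most $d^{3/2}T^{1/2}/800$ unlabeled contexts has $R_T^S\ge d/1000$ or $R_T^C\ge T/20$ on some distribution in the family.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:general}. Given $\alpha\in(0,1/2]$, take $d=\lceil T^{1-\delta}\rceil$ with $0<\delta<\alpha$. Then no single algorithm meets Objective 2 with exponent $\alpha$, even with $cT^{2-3\delta/2}$ unlabeled contexts.

\section{Discussion and future work}

In linear contextual bandits with Gaussian noise, the context distribution may be treated as known, at an additive price that is only logarithmic in the horizon. A new favorable condition therefore needs no test of its own.

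Several questions remain. Our algorithm searches over distributions and maintains weights on an exponentially large net, and efficient versions for particular targets would be useful. Gaussian noise is used for exact withdrawals, and we do not know how to extend this step to sub-Gaussian noise. When $d/\gamma\gg\sqrt T$, our upper and lower bounds do not match. In that range the additive term exceeds the MAB rate, so our theorems do not replace the guarantees of~\cite{MK}.

\begin{thebibliography}{99}\small
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem{corral} A. Agarwal, H. Luo, B. Neyshabur and R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
\bibitem{BBK} H. Bastani, M. Bayati and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. Management Science, 2021.
\bibitem{BSS} J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. STOC, 2009.
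\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics, 2005.
\bibitem{OSOM} N. Chatterji, V. Muthukumar and P. Bartlett. OSOM: a simultaneously optimal algorithm for multi-armed and linear contextual bandits. AISTATS, 2020.
\bibitem{Chu} W. Chu, L. Li, L. Reyzin and R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
\bibitem{DJSW} N. Devanur, K. Jain, B. Sivan and C. Wilkens. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. EC, 2011.
\bibitem{DP} S. Dughmi and A. F. Pour. Relatively smart: a new approach for instance-optimal learning. arXiv:2603.01346, 2026.
\bibitem{FKL19} D. Foster, A. Krishnamurthy and H. Luo. Model selection for contextual bandits. NeurIPS, 2019.
\bibitem{FKL20} D. Foster, A. Krishnamurthy and H. Luo. Open problem: model selection for contextual bandits. COLT, 2020.
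\bibitem{GJ} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
\bibitem{GPS} A. Golovnev, D. P\'al and B. Sz\"or\'enyi. The information-theoretic value of unlabeled data in semi-supervised learning. ICML, 2019.
\bibitem{HYF} O. Hanna, L. Yang and C. Fragouli. Contexts can be cheap: solving stochastic contextual bandits with linear bandit algorithms. COLT, 2023.
\bibitem{HT} O. H. Hansen and E. N. Torgersen. Comparison of linear normal experiments. Annals of Statistics, 1974.
\bibitem{HLS} B. Hao, T. Lattimore and C. Szepesv\'ari. Adaptive exploration in linear contextual bandit. AISTATS, 2020.
\bibitem{fission} J. Leiner, B. Duan, L. Wasserman and A. Ramdas. Data fission: splitting a single data point. arXiv:2112.11079, 2021.
\bibitem{MZ} T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.
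\bibitem{MK} V. Muthukumar and A. Krishnamurthy. Universal and data-adaptive algorithms for model selection in linear contextual bandits. arXiv:2111.04688, 2021.
\bibitem{papini} M. Papini, A. Tirinzoni, M. Restelli, A. Lazaric and M. Pirotta. Leveraging good representations in linear contextual bandits. ICML, 2021.
\bibitem{RYZ} Y. Ruan, J. Yang and Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. STOC, 2021.
\bibitem{SOLID} A. Tirinzoni, M. Pirotta, M. Restelli and A. Lazaric. An asymptotically optimal primal-dual incremental algorithm for contextual linear bandits. NeurIPS, 2020.
\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
\bibitem{ZN} Y. Zhu and R. Nowak. Pareto optimal model selection in linear bandits. AISTATS, 2022.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

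We have $\gap_w(X,i)\le2+2\max_j|\ip{\theta}{x_j}|$. Integrating the tail bound gives, for every admissible distribution and every $w\in\W_0$,
\begin{equation}\label{eq:tails}
\E\max_i\big(\gap_w(X,i)-\Gamma\big)_+\le\frac2T,\qquad \E\max_i\|\phi_i\|^2\le K(1+4d)\le5T^2 .
\end{equation}
In particular, regret over at most $T$ rounds exceeds $\Gamma\,\E\sum_tg_w(X_t,I_t)$ by at most $2$.

\begin{lemma}\label{lem:close}
Let $m\le T$. For a suitable absolute constant $C_1$, the empirical distribution $\widehat P$ of $m$ samples is $(\eta,\sigma_m)$-close to $P$ with probability at least $1-T^{-2}$.
\end{lemma}
\begin{proof}
Consider the sets $\{X:h(X)>\tau\}$ with $h\in\mathcal H$ and $\tau\in[0,1]$. They have $\Oh(DL)$ real parameters, and membership is a Boolean combination of $\Oh(K^2)$ polynomial inequalities of constant degree. A class with $p'$ parameters defined by $s'\ge2$ such inequalities has VC dimension $\Oh(p'\log s')$~\cite{GJ}. Ours therefore has VC dimension $V=\Oh(D\eta^{-2}\log^2T)$.

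Let $a=CV\log T/m$. By the relative deviation inequalities~\cite[Theorem 5.1]{BBL}, with probability at least $1-T^{-2}$, every set $F$ in this class satisfies $|\widehat P(F)-P(F)|\le2\sqrt{aP(F)}+4a$. Integrating over $\tau$ and applying Jensen's inequality gives
\[
|\E_{\widehat P}h-\E_Ph|\le2\sqrt{a\,\E_Ph}+4a\le\tfrac\eta2\,\E_Ph+6a/\eta .
\]
Both $1+\eta/2$ and $(1-\eta/2)^{-1}$ are at most $e^\eta$, so the lemma follows.
\end{proof}

We first deduce the theorem from Proposition~\ref{prop:sim}. Consider one epoch. On the event of Lemma~\ref{lem:close}, $P$ itself is a candidate in the search, so the selected rung is at most $j$. The selected $Q$ is $(\eta,\sigma_m)$-close to $\widehat P$, and hence $(2\eta,3\sigma_m)$-close to $P$. The contexts of the epoch are independent of this selection, and $\sigma_m\le\sigma_n$. Proposition~\ref{prop:sim} thus bounds the conditional regret by $(1+\epsilon)r_j(w)+k$. The complementary event contributes $\Oh(1)$ by~\eqref{eq:tails}. Summing over the epochs proves Theorem~\ref{thm:universal}.

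The proof of the proposition uses two more lemmas.

\begin{lemma}\label{lem:bank}
Let $B$ and $\phi$ be measurable with respect to a $\sigma$-field $\mathcal P$. Suppose that $S\sim N(Bw,B)$ given $\mathcal P$. Let $(B',S')$ be the bank after depositing a fresh reward at $\phi$, or after withdrawing at $\phi$. Then $S'\sim N(B'w,B')$ given $\mathcal P$. For a withdrawal, the value $y$ has conditional law $N(\ip w\phi,1)$ and is conditionally independent of $S'$.
\end{lemma}
\begin{proof}
The claim for deposits is immediate. For a withdrawal, let $z=S-Bw$. Then
\[
e:=y-\ip w\phi=\phi^\top B^{-1}z+(1-\phi^\top B^{-1}\phi)^{1/2}\xi .
\]
The pair $(z,e)$ is centered Gaussian, with $\E e^2=1$ and $\E[ez]=\phi$. Thus $S'-B'w=z-e\phi$ is uncorrelated with $e$ and has covariance $B-\phi\phi^\top$.
\end{proof}

\begin{lemma}\label{lem:drift}
Under the hypotheses of Proposition~\ref{prop:sim}, let $Z=\sum_{w\in\Net}e^{\eta Y(w)/4}$, and let $Z'$ be its value one iteration later. Given the entire past,
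\[
\E[Z']\le\big(1+C\eta(\sigma_n+1/T)\big)Z .
\]
\end{lemma}
\begin{proof}
Write $\bar g=\sum_w\nu(w)g_w$, $b=b_U$ and $\pi=\pi_{v,U}$. We regard $\ell$ and $b$ as functions of $(X,i)$. Let $I$ be the arm that $A$ chooses on a fresh $X\sim Q$. For a function $F(X,i)$, write $\E_P[F;\pi]=\E_PF(X,\pi(X))$, and define $\E_Q[F;\pi]$ and $\E_Q[F;I]$ likewise. These expectations also average over $U$, which is independent of $(X,I)$.

For $a,a'\in[0,2]$, the bounds $e^z\le1+z+z^2$ (for $|z|\le1$) and $(a-a')^2\le2(a+a')$ give
\[
e^{\eta(a-a')/4}-1\le\tfrac\eta4\big(e^\eta a-e^{-\eta}a'\big).
\]
This applies to both updates of $Y$, because $e^{13\eta}\le2$. Since $p=e^{9\eta}(1-p)$, we obtain
\begin{equation}\label{eq:drift}
\frac{\E[Z']}Z-1\le\frac{\eta(1-p)}4\Big(\E_P[e^{10\eta}\bar g-e^{8\eta}\ell;\pi]+\E_Q[e^{4\eta}\ell-e^{12\eta}\bar g;I]\Big).
\end{equation}

For fixed $\phi$, the variable $\|U\phi\|^2$ is distributed as $(\phi^\top B^{-1}\phi/\eta)\,\chi_L^2/L$. So for each $X$, with probability at least $1-1/T$ over $U$, all arms satisfy $e^{-\eta}\ell\le b\le e^\eta\ell$. Put $F=e^{5\eta}b-e^{12\eta}\bar g$. The second expectation in~\eqref{eq:drift} is then at most $\E_Q[F;I]+C/T$. The first is at most
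\[
\E_P[e^{10\eta}\bar g-e^{7\eta}b;\pi]+C/T\ \le\ -\E_Q[F;\pi]+C(\sigma_n+1/T),
\]
where we used closeness for each fixed $U$ and each $w\in\Net$.

It remains to compare $I$ with $\pi$ under $Q$. Let $F_0$ be $F$ with each $g_w$ replaced by $\gap_w/\Gamma$. By the definition of $v$,
\[
F_0(X,i)=e^{5\eta}\big(b_U(\phi_i)+\ip v{\phi_i}\big)+(\text{a term that does not depend on }i).
\]
Hence $\pi(X)$ maximizes $F_0(X,\cdot)$. Also $F\ge F_0$, and $\E_Q\max_i(F-F_0)\le C/T$ by~\eqref{eq:tails}. Therefore $\E_Q[F;I]-\E_Q[F;\pi]\le C/T$. Substituting in~\eqref{eq:drift} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sim}]
Let $G^\re(w)$ and $\Lambda^\re$ be the sums of $g_w(X,i)$ and $\ell(\phi_i)$ over the real rounds inside the loop. Define $G^\sm(w)$ and $\Lambda^\sm$ in the same way for simulated rounds. Let $w^*$ be the true parameter.

\medskip\noindent\textit{1. The simulated run has the correct law.}
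Suppose first that the bank were initialized with $S\sim N(Bw^*,B)$. Call the real rewards, the vector $S$ and the variables $\xi$ \emph{hidden}, and everything else \emph{public}. Every context, arm and erasure decision is a function of the public history and fresh randomness. By Lemma~\ref{lem:bank} and induction, $S\sim N(Bw^*,B)$ given the public history, and each withdrawn reward has the correct conditional law.

The public process therefore has the same law as if the simulated rewards were drawn afresh from the true model. In that process, erasures are determined by the simulated contexts and arms, together with the real contexts, the coins and the matrices $\Xi$. The last three are independent external randomness. So $A$ faces a $k$-eraser on $Q$.

Continue its run to $T$ rounds with no further erasures. Since gaps are nonnegative, $\Gamma\,\E G^\sm(w^*)\le r(w^*)$. The actual initialization differs from the supposed one by at most $T^{-5/2}\|w^*\|\le T^{-2}$ in total variation, and $G^\sm\le T$. Thus, for the actual algorithm,
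\begin{equation}\label{eq:simregret}
\E G^\sm(w^*)\le r(w^*)/\Gamma+1 .
\end{equation}

\noindent\textit{2. Bounding $Y$.}
There are at most $2n$ iterations, and initially $Z=|\Net|$. Apply Lemma~\ref{lem:drift} and the maximal inequality for nonnegative supermartingales. With probability at least $1-T^{-2}$, at all times and for all $w\in\Net$,
\begin{equation}\label{eq:Y}
Y(w)=G^\re(w)-e^{13\eta}G^\sm(w)+e^{3\eta}\Lambda^\sm-\Lambda^\re\le H,\qquad H:=C_2D\eta^{-3}\log^3T .
\end{equation}
Here $C_2$ is an absolute constant that does not depend on $C_0$.

\medskip\noindent\textit{3. Accounting for the bank.}
A deposit raises $\log\det B$ by at least $\log(1+\eta\ell)\ge\eta e^{-\eta}\ell$. A withdrawal lowers it by $-\log(1-\eta\ell)\le\eta e^\eta\ell$. An erasure leaves it unchanged.

On the other hand, $B\preceq T^{-5}I+\sum\phi\phi^\top$, where the sum runs over deposits. By~\eqref{eq:tails} and Markov's inequality, this sum has trace at most $5T^5$ with probability at least $1-T^{-2}$. The net increase of $\log\det B$ is then $\Oh(D\log T)$. After enlarging $C_2$, we get $\Lambda^\re\le e^{2\eta}\Lambda^\sm+H$. Together with~\eqref{eq:Y}, this gives
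\begin{equation}\label{eq:master}
G^\re(w)+\eta\Lambda^\sm\le e^{13\eta}G^\sm(w)+2H\qquad\text{for all }w\in\Net .
\end{equation}

\noindent\textit{4. Conclusion.}
Take $w=0$ in~\eqref{eq:master}. All gaps vanish, so $\Lambda^\sm\le2H/\eta<k$ when $C_0$ is large. Each erasure adds $1$ to $\Lambda^\sm$, so the loop does not stop because of erasures.

If the loop stops after $n$ simulated rounds, the number of remaining real rounds equals the lead of simulated over real rounds. This lead is a random walk that reaches level $s$ with probability at most $e^{-9\eta s}$. Its expected maximum is at most $1/(9\eta)$.

Now apply~\eqref{eq:master} at the net point nearest to $w^*$. By~\eqref{eq:tails}, passing between this point and $w^*$ changes $G^\re$ and $G^\sm$ by $\Oh(1)$ in expected absolute value. The exceptional events have probability at most $2T^{-2}$ and contribute $\Oh(1)$ to the clipped regret. Using~\eqref{eq:tails} and~\eqref{eq:simregret}, the regret is at most $e^{13\eta}r(w^*)+C\Gamma H$. This is at most $(1+\epsilon)r(w^*)+k$ when $C_0$ is large.
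\end{proof}

\section{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}

It suffices to apply Theorem~\ref{thm:universal} to the ladder $r_j+C\kappa k\log^2T$, by the following lemma. In the case without unlabeled contexts we take $\epsilon=1$.

\begin{lemma}
If $P$ is $\kappa$-regular and $r$ is attainable on $P$, then $r+C\kappa k\log^2T$ is $k$-attainable on $P$.
\end{lemma}
\begin{proof}
Let $A$ attain $r$, and set $M=\lceil C\kappa k\log T\rceil$ and $m=12M$. We may assume $m<T$, since otherwise the claim follows from~\eqref{eq:tails}. In particular, $\kappa,k\le T$.

The new algorithm plays uniformly at random for $m$ rounds and deposits all unerased rewards in an initially empty bank. It then runs $A$, replacing each erased reward by a withdrawal. If a withdrawal is impossible, it plays arm $1$ from then on.

For the analysis, restrict to the range of $\overline\Sigma$ and change coordinates so that $\overline\Sigma=I$. We claim that two events hold with probability $1-\Oh(T^{-2})$.

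\medskip\noindent\textit{1. For any set of at most $k$ rounds and any choice of one arm in each, $\sum\phi\phi^\top\preceq MI$.}
For a unit vector $v$, regularity gives $\E\exp(\ip v{\phi_i}^2/(4\kappa))\le3$. For fixed rounds and arms, it follows that
\[
\Pr\Big[\sum\ip v\phi^2>M/2\Big]\le3^ke^{-M/(8\kappa)}.
\]
Take a union bound over at most $(KT)^k$ choices of $k$ rounds and arms, and over a $1/4$-net of the sphere of size at most $9^D$. The operator norm is at most twice the maximum over the net. Since $k\ge D$, the claim follows.

\medskip\noindent\textit{2. The first $m$ rounds satisfy $\sum\phi\phi^\top\succeq(m/4)I$.}
These feature vectors are iid with second moment $I$. A union bound over coordinates shows that $\|\phi\|^2\le J:=C\kappa D\log T$ except with probability $T^{-10}$. Discarding larger vectors leaves a second moment of at least $I/2$, by Cauchy--Schwarz. The matrix Chernoff bound~\cite{Tropp} then gives failure probability at most $De^{-m/(16J)}\le T^{-2}$.

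\medskip
On these events, the bank satisfies $B\succeq2MI$ after round $m$, and $B\succeq MI$ after every later withdrawal. Since $B-\phi\phi^\top\succ0$ implies $\phi^\top B^{-1}\phi<1$, all withdrawals are possible.

Couple the algorithm with one that obtains a fresh true reward whenever a withdrawal is impossible. The eraser sees no rewards, and the first $m$ arms do not depend on rewards. Lemma~\ref{lem:bank} therefore shows that, in the coupled run, $A$ receives rewards with exactly the correct law. The two runs coincide on the events above. By~\eqref{eq:tails}, the regret is at most $r(w)+\Gamma m+\Oh(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $m=\lfloor c_0d\rfloor$ for a small absolute constant $c_0$, and set
\[
q=\frac m{200T},\qquad \beta=(\rho/d)^{1/4},\qquad \Delta=\rho\sqrt{d/T},\qquad s_2=\Delta/\beta,\qquad s_3=\sqrt\gamma .
\]
The assumptions give $s_2\le1$ and $\beta\le1/(4\sqrt{\log T})$. Let $\mu=(0,-\Delta,-1)$ and $\|\theta\|\le2\beta$.

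The contexts of the three arms are independent. For $i\in\{2,3\}$, let $x_i\sim N(0,s_i^2I)$. The context $x_1$ is zero, except in \emph{rare} rounds, which have probability $q$. In a rare round, $x_1\sim N(0,I)$ under $P_0$, and $x_1\sim N(0,I-vv^\top)$ under $P_v$, where $v$ is a unit vector. These distributions are centered and admissible, with $\Sigma\succeq(\gamma/3)I$.

\paragraph{Part 1.}
Let $\zeta=\beta^2/(4\log T)$. Play arm $1$ until $m_0=\lceil C\zeta^{-2}\log T\rceil$ rare rounds have occurred. Their rewards are iid $N(0,1+\|\theta\|^2)$. If their mean square exceeds $1+\zeta/2$, switch to \textsc{SupLinUCB}, which has regret $\Ot(\sqrt{dT})$~\cite{Chu}. (Gaussian noise and polynomially bounded feature norms change only the logarithms in that bound.) Otherwise continue with arm $1$.

By chi-square concentration, the test switches with probability at most $T^{-2}$ if $\theta=0$, so $R_T^S\le1$. It fails to switch with probability at most $T^{-2}$ if $\|\theta\|^2\ge\zeta$. The expected gap of arm $1$ is at most
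\[
\E|\ip\theta{x_1}|+\E(\ip\theta{x_2}-\Delta)_++\E(\ip\theta{x_3}-1)_+ .
\]
This is at most $q+2\Delta+1/T$ in general, and at most $q+2/T$ if $\|\theta\|^2<\zeta$. The expected time until the test is $m_0/q=\Oh(T\log^3T/\rho)$, and $qT\le d$. The total regret is therefore $\Ot(\sqrt{dT})$.

\paragraph{Part 2.}
Let $\overline R$ be the claimed lower bound, and suppose that $R_T^S\le\overline R$ on $P_0$. Let $N_i$ count the pulls of arm $i$. Under the null hypothesis $(P_0,\theta=0)$, the event
\[
\mathcal E=\{\Delta N_2+N_3\le100\overline R\}
\]
has probability at least $0.99$.

For the alternative, draw $v$ uniformly from the sphere and use $P_v$. Let $\theta=\|\theta\|v$, where $\|\theta\|^2\sim\tau\chi^2_{d-m}$ independently and $\tau=\beta^2/d$. We show that $\mathcal E$ remains likely.

\medskip\noindent\textit{1. Rare contexts.}
Draw $m$ rare contexts in advance, as the rows of a matrix $Z$, and reveal them. Replace any further rare context by zero. There are $2T$ contexts in total, so this changes each experiment by at most $0.01$ in total variation.

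Under both hypotheses, the law of $Z$ is invariant under rotations of $\R^d$. The matrix $ZZ^\top$ is Wishart, with $d$ degrees of freedom under the null and $d-1$ under the alternative. By Bartlett's decomposition, the KL divergence between the two laws of $Z$ is
\[
\sum_{i\le m}\mathrm{KL}(\chi^2_{d-i+1}\,\|\,\chi^2_{d-i})=\Oh(m/d).
\]
Their total variation distance is thus at most $0.01$ when $c_0$ is small.

Now condition on $Z$. Under the alternative, rotation invariance shows that $\theta$ is Gaussian with covariance $\tau$ times the projection onto $\ker Z$. Arm $1$ has mean reward zero under both hypotheses.

\medskip\noindent\textit{2. Rewards of arms 2 and 3.}
Under the alternative, the posterior of $\theta$ before round $t$ is $N(C_tS_t,C_t)$, with $C_t\preceq\tau I$. Here $S_t$ is the sum of $(y-\mu_i)x_i$ over the earlier pulls of arms $i\in\{2,3\}$.

Stop the interaction just before a pull that would violate $\mathcal E$. Stop it also if a current context, for $i\in\{2,3\}$, violates
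\[
\|x_i\|^2\le Cs_i^2d\qquad\text{or}\qquad\ip{C_tS_t}{x_i}^2\le Cs_i^2\|C_tS_t\|^2\log T .
\]
The current contexts are independent of the past, so this second kind of stop has probability at most $0.01$.

Sums below run over the pulls of arms $2$ and $3$ before stopping. By the definition of $\overline R$,
\[
\sum s_i^2\le100\overline R\max\{\Delta/\beta^2,\gamma\}\le E_0:=\frac{100c}{\beta^4\log T}.
\]
Under the null, $S_t$ is a martingale, and Doob's inequality gives $\E\max_t\|S_t\|^2\le CdE_0$.

For $b\ge0$ we have $\mathrm{KL}(N(0,1)\,\|\,N(a,1+b))\le a^2/2+b^2/4$. By the chain rule, the KL divergence from the stopped null experiment to the stopped alternative is at most
\[
\E\sum\Big(\ip{C_tS_t}{x_i}^2+(x_i^\top C_tx_i)^2\Big)\le C\tau^2dE_0^2\log T+C\tau^2d^2E_0\le C'c .
\]
Here we used $s_i\le1$, $\tau d=\beta^2$ and $\beta^4d\ge1$. For small $c$, Pinsker's inequality bounds the total variation distance by $0.01$. Collecting the errors, $\mathcal E$ has probability at least $0.94$ under the alternative.

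\medskip\noindent\textit{3. Regret.}
With probability at least $0.99$, we have $\beta/2\le\|\theta\|\le2\beta$. In that case, each round independently has $\ip\theta{x_2}\ge2\Delta$ with probability at least $p_0=\Pr[N(0,1)\ge4]$. With probability at least $0.99$, there are at least $p_0T/2$ such rounds, and arm $1$ has gap at least $\Delta$ in each.

On $\mathcal E$ we have $N_2+N_3\le100\overline R/\Delta\le p_0T/4$ for small $c$. So with probability at least $0.9$, the parameter lies in the ball and the gaps sum to at least $p_0\Delta T/4$. By averaging, some $P_v$ and some $\theta$ in the ball give regret at least $p_0\rho\sqrt{dT}/5$. This contradicts the hypothesis when $c<p_0/5$. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

We add rare side information to a random-coordinate construction of the type used in~\cite{MZ}. Let $M=2^d$ and $\mu=(1/2,0)$. Let $\mathcal F$ consist of $0$ and the coordinate functions $f_1,\dots,f_M$ on $\R^M$.

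Under $P_j$, the context $x_2$ is uniform on $\{-1,1\}^M$. Independently, a round is rare with probability $q=1/\sqrt{dT}$. In a rare round, $x_1$ is uniform on the vectors in $\{0,1/2\}^M$ whose $j$th coordinate is zero. In other rounds $x_1=0$.

\paragraph{Part 1.}
Knowing $j$, pull arm $2$ for $\lceil2\log_2T\rceil$ rounds, and raise an alarm if every reward equals $f_j(x_2)$. Otherwise play arm $1$, and raise an alarm if its average reward over the first $C\log T$ rounds with $x_1\ne0$ exceeds $5/8$. The expectation of this average is $1/2$ if $f^*=0$, and at least $3/4$ if $f^*=f_i$ with $i\ne j$.

After an alarm, pull arm $2$ for $d+\lceil2\log_2T\rceil$ rounds. Then play greedily for a coordinate function that is consistent with these rewards. Each step errs with probability at most $T^{-2}$. Hence $R_T^S=\Oh(\log T)$ and $R_T^C=\Oh(d+q^{-1}\log T)$.

\paragraph{Part 2.}
Draw $j$ uniformly, and compare the null $(P_j,0)$ with the alternative $(P_j,f_j)$. Let $m=\lfloor d/4\rfloor$. The learner sees at most $d^{3/2}T^{1/2}/400$ contexts in total, so more than $m$ are rare with probability at most $0.01$. As before, reveal $m$ rare contexts in advance and replace any further ones by zero.

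Let $V_0$ be the set of coordinates on which all revealed contexts vanish. Given these contexts, $j$ is uniform on $V_0$. Also $|V_0|=1+\mathrm{Bin}(M-1,2^{-m})$ is at least $2^{3d/4-1}$ with probability at least $0.99$. Condition on revealed contexts for which this holds. The rewards of arm $1$ have mean $1/2$ under both hypotheses.

Stop the interaction just before the $(m+1)$st pull of arm $2$. Under the alternative, the posterior of $j$ after round $t$ is uniform on the set $V_t\subseteq V_0$ of coordinates consistent with the rewards of arm $2$. Given all other randomness, these rewards partition $V_0$ into at most $2^m$ cells. Thus $\Pr[|V_t|\le2^{d/4}]\le2^{1-d/4}$.

Under the null, the next reward of arm $2$ is a fair sign. Under the alternative, its conditional mean is an average of $|V_t|$ fresh random signs, whose expected absolute value is at most $|V_t|^{-1/2}$. The stopped experiments therefore differ in total variation by at most $3T2^{-d/8}\le0.01$.

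Suppose that $R_T^S<d/1000$ on every $P_j$. Under the null, arm $2$ has gap $1/2$, so it is pulled at most $m$ times with probability at least $0.99$. Under the alternative, the same holds with probability at least $0.95$. With probability at least $0.99$, there are at least $0.4T$ rounds with $f_j(x_2)=1$, and arm $1$ has gap $1/2$ in each. Since $m\le T/4$, the regret averaged over $j$ is at least $0.94\cdot0.075\,T\ge T/20$. \qed

\end{document}
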